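# HOW MUCH ESCAPES THE QUASI BLACK HOLE: SHARP BASIN BOUNDS AND THE COST OF RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouillard and Jacquet model the loss of a neural network by the product of the squared distances to $m$ global minima in dimension $n$. For random minima with $\log m=o(n)$, they show that a fake minimum captures nearly every gradient descent. We determine how far this effect can go for the continuous-time descent when $n\ge3$.

For any $m\ge15$ distinct minima in the unit ball, each minimum attracts a part of the sphere of radius $R>1$ at least as large as a cap of angular radius $\pi(1-1/R)/m$. This angle is optimal up to $6/(Rm^3)$. For all $m\ge2$ and $R\ge2$, the worst-case mean number of random starts on that sphere is $(\Theta(m))^{n-2}$. When the minima are the mirror images of a random network of fixed depth and growing equal widths, scaled to norm one, the mean number is $((1+o(1))m/2\pi)^{n-2}$ with high probability, which is superexponential in $n$.

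***Index Terms***— gradient descent, basin of attraction, random restarts, isoperimetry

## 1. INTRODUCTION

When the training of a deep neural network (DNN) stops at a poor local minimum, the simplest remedy is to start again from a random point. The cost of this remedy is the inverse of the probability that a start is attracted by a global minimum. How small can that probability be? And can a fake minimum take almost the whole basin of a global one?

### 1.1. Mirror images and the product loss

Permuting the neurons of a hidden layer leaves the function of a DNN unchanged, so an optimal coefficient vector has many mirror images $b_1,\dots,b_m\in\mathbb R^n$. Bouillard and Jacquet [1] study their effect through the model loss

$$L_m(z)=\prod_{j=1}^m\|z-b_j\|^2 .$$

For random $b_j$ in a cube and $\log m=o(n)$, they find that a local minimum near the centroid absorbs the descent with high probability. They state a lower bound of order $e^{cn}/(mn^2)$ on the time needed to find a good start.

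We prove, for the continuous-time descent, a limit to this effect that holds wherever the minima are placed in a ball and the starts are drawn on a surrounding sphere. We then construct configurations that nearly reach this limit. Mirror images of a wide random network are among them.

### 1.2. Earlier work on basins

In the plane, $L_m$ is the squared modulus of a complex polynomial. Its argument is constant along descents, so each root attracts a fraction $1/m$ of the directions at infinity (see [2]). Hubbard, Schleicher and Sutherland [3] bound the width of the basins of the discrete Newton method.

For Newtonian potentials, the divergence theorem determines the basin sizes, as in gravitational allocation [4, 5]. Steinerberger [6] uses flux to bound hitting probabilities from above, for Riesz kernels in the plane and the Newtonian kernel in higher dimension. For $\log L_m$ with $n\ge3$, however, the flux into a global minimum is zero.

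The closest work on $L_m$ itself is by Bauer, Catanese and Di Scala [7]. They show that $\log L_m$ is subharmonic on every plane, that its critical points are isolated and have index at most one, and that fake minima can occur. We use their results, together with the classical link between traces on planes and the contraction of areas by a flow [8]. We know of no earlier lower bound on the basins of $L_m$ that is uniform over configurations when $n\ge3$.

## 2. THE MODEL AND RESULTS

Throughout, $n\ge3$, $m\ge2$, the points $b_j$ are distinct, and $w=1/m$. Put

$$U=\frac{\log L_m}{2m},\qquad F(z)=\nabla U(z)=w\sum_j\frac{z-b_j}{\|z-b_j\|^2}.$$

A *descent* is a solution of $\dot z=-F(z)$, and an *ascent* is a solution of $\dot z=F(z)$. Descents trace the curves followed by the normalized gradient descent of [1] in the limit of small steps. We make no claim about a fixed step size. The *basin* $A_i$ is the set of points whose descent ends at $b_i$.

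Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, with geodesic distance $d$ and uniform probability $\sigma$. A cap of angular radius $a$ has measure

$$V(a)=\frac1Z\int_0^a\sin^{n-2}t\,dt,\qquad Z=\int_0^\pi\sin^{n-2}t\,dt\in\Big[\frac2{n-1},\,2\Big].$$

Define

$$p_i(R)=\sigma\{u:Ru\in A_i\},\qquad T(R)=\Big(\sum_ip_i(R)\Big)^{-1}.$$

Thus $T(R)$ is the mean number of independent uniform starts on the sphere of radius $R$ needed to reach a global minimum.

**Theorem 1** *Let $R>1$ and $\lambda=(1-1/R)/m$.*

*(a) For every configuration in the closed unit ball and every $i$, we have $p_i(R)\ge\lambda^{n-1}$. If $m\ge15$, then*

$$p_i(R)\ge V(\pi\lambda).$$

*(b) Some configuration in the unit ball has $p_1(R)\le V\big(\pi\lambda+6/(Rm^3)\big)$.*

For $m\ge15$, the infimum of $p_i(R)$ over configurations therefore tends to exactly $V(\pi/m)$ as $R\to\infty$. No separation or genericity is assumed.

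**Theorem 2** *There is an absolute constant $c>0$ such that, for all $n\ge3$, $m\ge2$ and $R\ge2$,*

$$(cm)^{n-2}\le\sup T(R)\le(4m)^{n-2},$$

*where the supremum is over configurations in the closed unit ball.*

For the last result, fix $k\ge2$. Consider a DNN without biases, with $N$ inputs, $k-1$ hidden layers of width $N$ and one output. It has $n=(k-1)N^2+N$ coefficients. Draw its coefficient vector $b$ uniformly in $[-1,1]^n$, and let the $b_j$ be its $m=(N!)^{k-1}$ mirror images, as in [1, Section 5.1].

**Theorem 3** *With probability tending to one as $N\to\infty$, the loss $L_m$ built on these mirror images has the following properties.*

*(a) Uniformly in $R\ge2\|b\|$,*

$$T(R)=\Big((1+o(1))\frac m{2\pi}\Big)^{n-2}.$$

*(b) For starts drawn uniformly in $[-1,1]^n$, the mean number of starts lies between $(cm)^n$ and $(4m)^n$, for an absolute constant $c>0$.*

Both costs are $\exp\Theta(n^{3/2}\log n)$. For comparison, Theorem 1 and the inequality $V(a)\ge\sin^{n-1}a/(2n)$ show that every configuration in the unit ball has

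$$T(R)\le\Big((1+o(1))\frac m\pi\Big)^{n-2}\qquad(n,m,R\to\infty).$$

Mirror images are thus the worst case up to a factor 2 in the base.

## 3. STRATEGY OF PROOF

We prove Theorem 1(a) in three steps. We first show that the direction in which a descent arrives at $b_i$ varies slowly with its start. We then show that all but finitely many arrival directions come from the starting sphere. Finally, an isoperimetric argument turns these two facts into a bound on the basin.

Write $r_j=\|z-b_j\|$, $u_j=(z-b_j)/r_j$ and $D=w\sum_jr_j^{-2}$. The Hessian of $U$ is

$$H=w\sum_jr_j^{-2}\,(I-2u_ju_j^\top).$$

Hence $\|H\|\le D$ and $\operatorname{div}F=(n-2)D$. For a two-dimensional subspace $E$ with orthogonal projection $\Pi_E$,

$$\operatorname{tr}(H|_E)=2w\sum_jr_j^{-2}\big(1-\|\Pi_Eu_j\|^2\big)\ge0.\tag{1}$$

Fix $i$, and let $G(z)=F(z)-w(z-b_i)/r_i^2$ be the field of the other minima. It is smooth near $b_i$.

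### 3.1. Second derivative analysis

**Lemma 1** *The basin $A_i$ is open. Along the descent from $z\in A_i\setminus\{b_i\}$, the vector $u_i$ has a limit $\Theta(z)$. The map $\Theta$ is a smooth submersion onto $\mathbb S$, each of its fibres is a single trajectory, and*

$$\|d\Theta(z)\|\le m\|F(z)\|.$$

**Proof** Write $z=b_i+r\theta$ with $\theta\in\mathbb S$. In these coordinates the field $mrF$ reads

$$r'=1+mr\langle G,\theta\rangle,\qquad\theta'=m\big(G-\langle G,\theta\rangle\theta\big).$$

It extends smoothly across $r=0$ and is transverse to that hypersurface. So a neighbourhood of $b_i$ lies in $A_i$, and exactly one trajectory arrives in each direction. Near $b_i$, the map $\Theta$ is a smooth function of $(r,\theta)$ which equals $\theta$ at $r=0$. Transport by the flow gives the qualitative assertions.

It also follows that $\|d\Theta\|=1/r+O(1)$, while $\|F\|=w/r+O(1)$. Therefore

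$$\|d\Theta\|/\|F\|\to m\qquad\text{as }z\to b_i.\tag{2}$$

Let $z(t)$ be a descent to $b_i$, and let $\xi(t)$ solve the linearized equation $\dot\xi=-H\xi$. Then $d\Theta(z(t))\xi(t)$ is constant. The vector $F(z(t))$ solves the same linear equation. If $\xi$ and $F$ span a plane $E$, then by (1)

$$\frac d{dt}\log\|\xi\wedge F\|=-\operatorname{tr}(H|_E)\le0 .$$

If they are parallel, they remain so. Since $d\Theta$ annihilates $F$, we obtain

$$\|d\Theta(z(0))\xi(0)\|\le\frac{\|d\Theta(z(t))\|}{\|F(z(t))\|}\,\|\xi(t)\wedge F(z(t))\|\le\frac{\|d\Theta(z(t))\|}{\|F(z(t))\|}\,\|\xi(0)\|\,\|F(z(0))\|.$$

Now let $z(t)\to b_i$ and use (2). ∎

### 3.2. The gradient analysis

Assume that all $\|b_j\|\le1$. For $\|z\|>1$,

$$\langle F(z),z\rangle>0,\qquad\|F(z)\|\le\frac1{\|z\|-1}.\tag{3}$$

Let $W=\{u\in\mathbb S:Ru\in A_i\}$, so that $p_i(R)=\sigma(W)$. Define $\Psi(u)=\Theta(Ru)$ on $W$.

**Lemma 2** *There is a finite set $P$ such that $\Psi$ is a diffeomorphism from $W$ onto $\mathbb S\setminus P$. Moreover $\|d\Psi\|\le1/\lambda$.*

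**Proof** By (3), a trajectory meets the sphere of radius $R$ at most once, and transversally. By Lemma 1, $\Psi$ is an injective local diffeomorphism with $\|d\Psi\|\le mR/(R-1)=1/\lambda$.

An omitted direction corresponds to a bounded ascent from $b_i$. Since $U$ increases along it, its limit set is a connected set of zeros of $F$. It suffices to show that $F$ has finitely many zeros, and that finitely many ascent trajectories converge to each.

Suppose first that the $b_j$ are not coplanar. By [7, Theorem 0.2], the zeros of $F$ are isolated, and $H$ has at least $n-1$ positive eigenvalues at each of them. The zeros form a compact set, hence a finite one. By the centre-stable manifold theorem [9, Theorem III.7], the ascents that stay near a given zero lie in an embedded disc of dimension at most one. So at most two nonconstant trajectories converge to it.

Suppose now that the $b_j$ lie in a plane. The component $y$ of $z-b_1$ normal to the plane satisfies $\dot y=Dy$ along ascents. Thus the zeros of $F$, and the ascents converging to them, lie in the plane. Identify it with $\mathbb C$ and put $Q(z)=\prod_j(z-b_j)$. The zeros of $F$ are those of $Q'$, and $\arg Q$ is constant along trajectories. Near a zero $\zeta$ of $Q'$, the set where $Q/Q(\zeta)$ is real is a finite union of arcs ending at $\zeta$. This gives the required finiteness. ∎

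By a change of variables, $1=\sigma(\mathbb S\setminus P)\le\lambda^{-(n-1)}\sigma(W)$. This is the first bound of Theorem 1(a). It is a flux form of the $n$-subharmonicity of sums of logarithmic poles, observed by Crandall and Zhang [10]. To gain the factor $\pi$ in the angle, we use the topology of the sphere.

**Lemma 3** *The map $\Psi$ extends to a continuous surjection $\mathbb S\to\mathbb S$ with $\Psi(\mathbb S\setminus W)\subset P$. For $q\in\mathbb S$, put $f_q(x)=\lambda\,d(\Psi(x),q)$. For every geodesic arc $\gamma$ and interval $J$,*

$$|f_q(\gamma)\cap J|\le\operatorname{length}\big(\gamma\cap W\cap f_q^{-1}(J)\big),\tag{4}$$

*where $|\cdot|$ is Lebesgue measure. In particular, $f_q$ is 1-Lipschitz, with range $[0,\pi\lambda]$.*

**Proof** Let $\Phi=\Psi^{-1}$, and choose small disjoint closed caps $C_p$ centred at the points $p\in P$. By the Jordan–Brouwer theorem, the complement of $\Phi(\partial C_p)$ has two components, each with boundary $\Phi(\partial C_p)$. Both meet the open set $W$.

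Since $n\ge3$, the sets $\operatorname{int}C_p\setminus\{p\}$ and $\mathbb S\setminus(C_p\cup P)$ are connected. Their images therefore lie in different components. Let $O_p$ be the component containing the first image, so that

$$O_p\cap W=\Phi(\operatorname{int}C_p\setminus\{p\}).$$

The set

$$W\cup\bigcup_pO_p=\Phi\Big(\mathbb S\setminus\bigcup_p\operatorname{int}C_p\Big)\cup\bigcup_p\overline{O_p}$$

is open and closed, so it equals $\mathbb S$. For $p\ne p'$, the boundary of $O_p$ misses $\overline{O_{p'}}$. Hence $O_p\cap O_{p'}$ is a proper open and closed subset of $\mathbb S$, and is empty.

Set $\Psi=p$ on $O_p\setminus W$. Suppose that points $x_l\in W$ tend to $x\in O_p\setminus W$. Any limit point $q$ of $\Psi(x_l)$ lies in $C_p$, and $q\ne p$ would give $x=\Phi(q)\in W$. So the extension is continuous. Its image is compact and dense, so it is onto.

Finally, $f_q$ is locally 1-Lipschitz on $W$, so it does not increase length measure there. Outside $W$ it takes finitely many values. This proves (4). The Lipschitz bound follows by the intermediate value theorem. ∎

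### 3.3. The isoperimetric analysis

If $P$ is a single point, Lemma 3 shows that $W$ contains a cap of radius $\pi\lambda$. In general $W$ may have many holes. We combine an estimate on random geodesics with the Lévy–Schmidt inequality [11]: if a nonempty Borel subset of $\mathbb S$ has measure $V(s)$, its open $h$-neighbourhood has measure at least $V(\min(s+h,\pi))$.

**Lemma 4** *Let $\alpha=\pi\lambda$. If $V'(\alpha)\le1/(3\pi)$, then $\sigma(W)\ge V(\alpha)$.*

**Proof** Since $\alpha\le\pi/2$, the function $V'$ increases on $[0,\alpha]$, and $V(\alpha)\le\alpha V'(\alpha)\le1/6$.

Let $\tau$ be the least number such that $\sigma(f_q\le\tau)\ge1/3$ for some $q$. It exists by compactness and upper semicontinuity. Write $f=f_q$ for such a $q$. By minimality,

$$\sigma(f_{q'}<\tau)\le1/3\qquad\text{for every }q'.\tag{5}$$

*Step 1: the levels above $\tau$.* For $\tau\le t<\alpha$, write $\sigma(f>t)=V(s(t))$. The set $\{f>t\}$ contains a cap of radius $\alpha-t$, and its measure is at most $2/3\le V(\pi-\alpha)$. Thus $\alpha-t\le s(t)\le\pi-\alpha$, which gives $V'(s(t))\ge V'(\alpha-t)$.

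The $h$-neighbourhood of $\{f>t\}$ lies in $\{f>t-h\}$. So $\sigma(f>t-h)\ge V(s(t)+h)$ for small $h>0$. The absolutely continuous part of the law of $f$ therefore has density at least $V'(\alpha-t)$ at almost every $t\in(\tau,\alpha)$. The complement of $W$ contributes only atoms to this law. Hence

$$\sigma(W\cap\{f>t\})\ge V(\alpha-t)\qquad(\tau\le t\le\alpha).\tag{6}$$

Suppose that $\sigma(W)<V(\alpha)$. Then $\tau>0$ by (6). Put $W_0=W\cap\{f\le2\tau\}$. Applying (6) at $t=\min(2\tau,\alpha)$ gives

$$\sigma(W_0)<V(\alpha)-V(\alpha-t)\le2\tau V'(\alpha)\le\frac{2\tau}{3\pi}.\tag{7}$$

*Step 2: the levels below $2\tau$.* Choose $B\subset\{f\le\tau\}$ with $\sigma(B)=1/3$. Let $x,y$ be independent uniform points of $\mathbb S$, and let $\gamma$ be the shortest arc between them. By (5), the event

$$x\in B\quad\text{and}\quad\lambda\,d(\Psi(x),\Psi(y))\ge\tau$$

has probability at least $2/9$. On this event, (4) shows that $\gamma$ has length at least $\tau$ in $W\cap\{f_{\Psi(x)}\le\tau\}$. That set lies in $W_0$ by the triangle inequality.

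The same holds with $x$ and $y$ exchanged. Both events occur together with probability at most $1/9$, so their union has probability at least $1/3$. Thus

$$\mathbb E\operatorname{length}(\gamma\cap W_0)\ge\tau/3.$$

The measure $A\mapsto\mathbb E\operatorname{length}(\gamma\cap A)$ is rotation invariant and has total mass $\mathbb E\,d(x,y)=\pi/2$. It therefore equals $\frac\pi2\sigma$. We get $\sigma(W_0)\ge2\tau/(3\pi)$, contradicting (7). ∎

**Proof of Theorem 1(a)** It remains to check the hypothesis of Lemma 4 for $m\ge15$. We have $\sin\alpha<0.21$. For $n=3$, this gives $V'(\alpha)=\frac12\sin\alpha<0.105<1/(3\pi)$. For $n\ge4$, it gives $V'(\alpha)\le\frac{n-1}2(0.21)^{n-2}<0.07$. ∎

## 4. EXAMPLES

### 4.1. Minima on a line

**Proof of Theorem 1(b)** Take $b_j=a_je_1$ with $1\ge a_1>\dots>a_m>0$. Each open half-plane bounded by the axis is invariant. In such a half-plane, let $\theta_j\in(0,\pi)$ be the angle between $z-b_j$ and $e_1$. The sum $\sum_j\theta_j$ is the argument of a polynomial with roots $a_j$, so it is constant along descents.

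On a descent to $b_1$, we have $\theta_j\to0$ for $j\ge2$. The sum is then at most $\pi$, and its smallest term satisfies $\theta_m\le\pi/m$. By the law of sines, a point of norm $R$ makes with $e_1$ the angle $\theta_m-\arcsin(a_m\sin\theta_m/R)$, which increases with $\theta_m$. On $A_1$, away from the axis, this angle is at most

$$\frac\pi m-\frac{a_m}R\sin\frac\pi m .$$

Since $\sin t\ge t-t^3/6$ and $\pi^3/6<6$, it suffices to take $a_m$ close enough to 1. ∎

### 4.2. Minima on a sphere

The preceding example makes one basin small. To make all of them small, we take $\|b_j\|=1$ for every $j$. Then

$$2\langle F(z),z\rangle=1+(\|z\|^2-1)D(z).\tag{8}$$

Fix $i$, and write $x=z-b_i$ and $G(b_i)=g\,\mathbf e$, with $g>0$ and $\|\mathbf e\|=1$. Direct computation gives $\langle G(b_i),b_i\rangle=(1-w)/2$, so $g\ge1/4$. Put $\ell=w^{3/4}$. We assume that, for some constant $C_0$,

$$g\le C_0,\quad\text{and}\quad G\text{ is }(C_0\log m)\text{-Lipschitz on }\{\|x\|\le2\ell\}.\tag{H}$$

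In Lemmas 5 and 6, $m$ is large. All constants and $o(1)$ terms depend only on $C_0$, and in particular are uniform in $n$ and $R$.

Near $b_i$, the field is close to a planar source in a uniform stream. We use the classical Rankine half-body of that flow [12], rotated about its axis, as a barrier. Let $\phi$ be the angle between $x$ and $-\mathbf e$. For $v_\pm=(1\pm w^{1/8})w$, define

$$\Omega_\pm=\Big\{b_i+x:\ \|x\|\le\frac{v_\pm}g\,\frac\phi{\sin\phi},\quad\langle x,\mathbf e\rangle\le\ell\Big\},$$

where $\phi/\sin\phi$ equals $1$ at $0$ and $\infty$ at $\pi$.

This body contains the ball of radius $v_\pm/g$ about $b_i$. It lies in the cylinder of radius $\pi v_\pm/g$ on which $-v_\pm/g\le\langle x,\mathbf e\rangle\le\ell$, and hence in $\{\|x\|\le2\ell\}$. Its flat face $\Sigma_\pm$, where $\langle x,\mathbf e\rangle=\ell$, is a disc of radius $(1+o(1))\pi w/g$.

**Lemma 5** *Under (H), we have $\Omega_-\subset A_i$, and every point of $A_i\setminus\Omega_+$ lies on an ascent starting from $\Sigma_+$.*

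**Proof** Let $v=v_\pm$, $r=\|x\|$ and $\chi=gr\sin\phi-v\phi$. In the polar frame of $(r,\phi)$, the field $F_v=g\mathbf e+vx/r^2$ and the gradient of $\chi$ are

$$F_v=(v/r-g\cos\phi,\ g\sin\phi),\qquad\nabla\chi=(g\sin\phi,\ g\cos\phi-v/r).$$

They are orthogonal. So $F_v$ is tangent to the curved boundary of $\Omega_\pm$, on which $\chi=0$. On that boundary,

$$\|\nabla\chi\|=g\Big|e^{\mathrm i\phi}-\frac{\sin\phi}\phi\Big|\le\frac g{2\phi}\int_{-\phi}^\phi|e^{\mathrm i\phi}-e^{\mathrm it}|\,dt\le g\phi .$$

The outer unit normal $\nu$ therefore satisfies $\langle x,\nu\rangle=v\phi/\|\nabla\chi\|\ge v/g$. Both facts extend to the tip $\phi=0$ by continuity.

Now write

$$F=F_v+(w-v)\frac x{r^2}+\big(G(z)-G(b_i)\big).$$

The normal component of the second term has absolute value at least $|w-v|v/(4g\ell^2)$, which is of order $w^{5/8}$. The third term is $O(w^{3/4}\log m)$. So $\langle F,\nu\rangle$ has the sign of $w-v$ on the curved boundary. An ascent can thus leave $\Omega_+$ only through $\Sigma_+$, which proves the second assertion.

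On $\Sigma_-$ we have $\langle F,\mathbf e\rangle=g+o(1)>0$. Hence descents cannot leave $\Omega_-$. Inside $\Omega_-$,

$$\langle x,F\rangle\ge w-v_--O(\ell^2\log m)\ge\tfrac12w^{9/8}.$$

So $\|x\|^2$ decreases to zero along every descent there. ∎

The expansion of the basin outside the unit sphere is controlled by

$$\Delta=2\int_{1+w^{7/8}}^\infty\ \max_{u\in\mathbb S}\Big|w\sum_j\frac{\langle u,b_j\rangle}{\|su-b_j\|^2}\Big|\,ds.\tag{9}$$

Let $\omega$ be the area of $\mathbb S$.

**Lemma 6** *Under (H), for all $R\ge2$,*

$$\frac cn\Big(\frac{(1-o(1))\pi w}{g\,e^{\Delta}}\Big)^{n-1}\le p_i(R)\le C\Big(\frac{(1+o(1))\pi w\,e^\Delta}g\Big)^{n-1}.$$

*Moreover, $A_i\cap\{\|z\|\le2\}$ has volume at most $\omega\,(Ce^\Delta w)^{n-1}$.*

**Proof** We have $\langle\mathbf e,b_i\rangle\ge1/(4C_0)$. So on $\Sigma_\pm$,

$$\|z\|=1+(1+o(1))\,\ell\,\langle\mathbf e,b_i\rangle\ge1+w^{7/8}.$$

By (8), $\|z\|^2$ increases at rate at least one along an ascent from $\Sigma_\pm$. Such an ascent first moves with velocity $g\mathbf e+o(1)$, until $\langle x,\mathbf e\rangle=3\ell/2$. Its norm then exceeds that of every point of $\Sigma_\pm$, so it never returns to the disc.

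Send $y\in\Sigma_\pm$ to $z/R$, where $z$ is the point of norm $R$ on its ascent. This map is injective. By Lemma 5, $p_i(R)$ lies between the $\sigma$-measures of the images of $\Sigma_-$ and $\Sigma_+$.

By Liouville's formula, the flow map on $\Sigma_\pm\times[0,\infty)$ has Jacobian

$$\langle F(y),\mathbf e\rangle\exp\Big((n-2)\int_0^tD\Big).\tag{10}$$

The map $y\mapsto z/R$ consequently has area Jacobian

$$\frac{\langle F(y),\mathbf e\rangle}{\langle F(z),z\rangle}\,e^{(n-2)\Lambda},\qquad\Lambda=\int D\,dt-\log R,$$

where the integral runs along the ascent from $y$ to $z$. The numerator is $g+o(1)$. The denominator lies in $[1/2,2]$ by (8) and (3).

Using $s=\|z\|$ as the variable, (8) gives

$$\Lambda=\int_{\|y\|}^R\frac{(s^2+1)D-1}{1+(s^2-1)D}\,\frac{ds}s-\log\|y\|.$$

At the point $su$ we have $(s^2+1)D-1=2sw\sum_j\langle u,b_j\rangle/r_j^2$. Hence $|\Lambda|\le\Delta+2\ell$. A disc of radius $a$ has area $\omega a^{n-1}/((n-1)Z)$, and $2\le(n-1)Z\le2n$. The bounds on $p_i(R)$ follow.

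An ascent from $\Sigma_+$ reaches norm 2 within time 3. Until then, (10) is at most $C(2e^{\Delta+2\ell})^{n-2}$. Integrating over $\Sigma_+$ and over time, and adding the volume of the cylinder containing $\Omega_+$, gives the volume bound. ∎

We shall estimate (9) twice in the same way. The minimum $b_*$ nearest to $su$ is at distance at least $s-1$, so the nearest terms contribute at most $2w^{1/8}$ to $\Delta$. For every other term we use

$$\|su-b_j\|\ge\max\big(s-1,\ \tfrac12\|b_j-b_*\|\big),\qquad\int_0^\infty\min(a^{-2},t^{-2})\,dt=\frac2a.\tag{11}$$

**Proof of Theorem 2** Theorem 1(a) gives $\sum_ip_i(R)\ge m(2m)^{-(n-1)}\ge(4m)^{-(n-2)}$, which is the upper bound.

For the lower bound, choose $m$ points on a unit two-sphere in $\mathbb R^3\subset\mathbb R^n$, with mutual distances at least $c_1/\sqrt m$. By comparison of areas, the $l$-th nearest neighbour of any of them is at distance at least $\delta_l=c_2\sqrt{l/m}$. Here $c_1,c_2>0$ are absolute. We have

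$$w\sum_{l<m}\delta_l^{-1}=O(1),\qquad w\sum_{l<m}\delta_l^{-2}=O(\log m).$$

The first sum bounds $g$. Since $\delta_1\ge4\ell$ for large $m$, four times the second sum bounds $\|dG\|$ on $\{\|x\|\le2\ell\}$. So (H) holds for every $i$. By (11),

$$\Delta\le2w^{1/8}+8w\sum_{l<m}\delta_l^{-1}=O(1).$$

For $m$ above an absolute constant, Lemma 6 gives $\sum_ip_i(R)\le C^nm^{-(n-2)}\le(C^3/m)^{n-2}$, with $C\ge1$ absolute. For the remaining $m$, decrease $c$ and use $T(R)\ge1$. ∎

## 5. CONSEQUENCE ON THE DNN MODEL

### 5.1. Geometry of the mirror images

Let $\Gamma$ be the group of permutations of the neurons within each hidden layer. It acts on the $n$ coordinates. With probability tending to one, the images of $b$ are distinct and $n/4\le\|b\|^2\le n$. Rescale the space by $1/\|b\|$, so that the $b_j$ are the unit vectors $\gamma b/\|b\|$, $\gamma\in\Gamma$. Define

$$\eta=\Big\|w\sum_jb_jb_j^\top\Big\|,\qquad K=w\sum_{j\ne i}\|b_i-b_j\|^{-4}.$$

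By symmetry, $K$ does not depend on $i$.

**Lemma 7** *With probability tending to one, $\eta\le N^{-1/3}$ and $K\le\log N$.*

**Proof** Let $\gamma$ be uniform in $\Gamma$. Bounding the operator norm by the Frobenius norm gives

$$\eta^2\le\mathbb E_\gamma\langle b,\gamma b\rangle^2/\|b\|^4 .$$

Write $\beta_a$ for the coordinates of $b$, and $\operatorname{fix}\gamma$ for the number of coordinates fixed by $\gamma$. The expectation over $b$ of $\beta_a\beta_{\gamma a}\beta_{a'}\beta_{\gamma a'}$ vanishes unless $a$ and $a'$ are both fixed, or $\{a,\gamma a\}=\{a',\gamma a'\}$. Thus

$$\mathbb E_b\langle b,\gamma b\rangle^2\le(\operatorname{fix}\gamma)^2+2n.$$

Every coefficient is attached to a hidden neuron, so it is fixed with probability at most $1/N$. Hence $\mathbb E_\gamma(\operatorname{fix}\gamma)^2\le n^2/N$. Markov's inequality and $\|b\|^2\ge n/4$ give the bound on $\eta$.

Suppose now that $\gamma$ moves $s\ge1$ neurons. It moves their $Ns$ incoming coefficients. Its cycles therefore contain $q=\lceil Ns/3\rceil$ disjoint pairs $\{a,\gamma a\}$. It follows that $\|b-\gamma b\|^2\ge Y_1+\dots+Y_q$, where the $Y_l$ are independent copies of $Y=(\beta_1-\beta_2)^2$.

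We have $\mathbb EY^{-1/4}<\infty$. For $q\ge8$, which holds for large $N$, the arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E_b\|b-\gamma b\|^{-4}\le q^{-2}\big(\mathbb EY^{-2/q}\big)^q\le q^{-2}\big(\mathbb EY^{-1/4}\big)^8 .$$

Since $\|b\|^4\le n^2\le k^2N^4$, we obtain $\mathbb EK\le Ck^2\,\mathbb E_\gamma[(N/s)^2;\,s\ge1]$. The number of fixed points of a uniform permutation has second moment 2, so $\Pr(s<N/2)\le8/N^2$. The last expectation is thus at most $4+8$. Markov's inequality gives the bound on $K$. ∎

### 5.2. The cost of restarts

**Proof of Theorem 3** Work on the event of Lemma 7. The minima are at mutual distances at least $(w/K)^{1/4}\ge4\ell$. So on $\{\|x\|\le2\ell\}$,

$$\|dG\|\le4w\sum_{j\ne i}\|b_i-b_j\|^{-2}\le4\sqrt K .$$

For a unit vector $u\perp b_i$, the Cauchy–Schwarz inequality gives

$$|\langle G(b_i),u\rangle|=\Big|w\sum_{j\ne i}\frac{\langle b_j,u\rangle}{\|b_i-b_j\|^2}\Big|\le\sqrt{\eta K}=o(1).$$

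Hence $g=\frac12+o(1)$, and (H) holds.

By Cauchy–Schwarz and (11), the sum in (9) without its nearest term is at most $\sqrt\eta\,\min\big(4\sqrt K,(s-1)^{-2}\big)$ in absolute value. Therefore

$$\Delta\le2w^{1/8}+8\sqrt\eta\,K^{1/4}=o(1).$$

Since $n\to\infty$, Lemma 6 now gives $\sum_ip_i(R)=\big((2\pi+o(1))/m\big)^{n-2}$, uniformly for rescaled radii $R\ge2$. This proves (a).

For (b), let $\mathcal Q$ be the rescaled cube. It lies in the ball of radius 2 and has volume at least $(2/\sqrt n)^n$, whereas $\omega\le(C/\sqrt n)^n$. By the volume bound of Lemma 6, a uniform start in $\mathcal Q$ succeeds with probability at most $m^2(C'/m)^n$. Since $m^2=e^{o(n)}$, this gives the lower bound on the number of starts.

Conversely, $A_i\supset\Omega_-$ contains the ball of radius $w$ about $b_i$, because $v_-/g=(2+o(1))w$. The cube $\mathcal Q$ contains $b_i$ and has diameter at most 4. Thus

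$$b_i+\tfrac w4(\mathcal Q-b_i)\subset\mathcal Q\cap A_i,$$

and a start succeeds with probability at least $(4m)^{-n}$. ∎

## 6. CONCLUSION

For the continuous descent on the product loss with $n\ge3$, fake minima can only take so much. When $m\ge15$, every global minimum keeps a share of the distant starts at least equal, in the limit, to that of a cap of angle $\pi/m$, and collinear minima attain this share. The worst-case cost of restarts from radius $R\ge2$ is $(\Theta(m))^{n-2}$, and the mirror images of a wide random network have a cost of this order.

Two questions remain. We have not proved the sharp cap bound for all $m<15$. We also do not know whether some configuration has a larger base than the $m/2\pi$ of mirror images as $n,m,R\to\infty$; Theorem 1 excludes anything beyond $m/\pi$. As in [1], the results concern the model loss $L_m$, and their transfer to the training loss of an actual DNN is open.
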